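\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ch}{\mathrm{ch}}

\title{Gradient Signal Decomposition for Chain of Thought:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing steps from a Chain-of-Thought (CoT) forces a model to learn dependencies among more tokens at once. The main theorem of \citet{li2026} measures the cost on the parity problem: at position $m$, a dependency of order $r$ gives the attention gradient a signal of size $m^{-r}$ and a bias of size $m^{-r-1}$. We derive this decomposition in about a page, for all orders and all smooth activations together. The signal and the bias turn out to be the two terms in the derivative of a product of $r$ softmax weights. Our formula is exact and applies to the true cross-entropy loss. It also shows that the printed expansion needs two provisos, and we give a counterexample for each.
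\end{abstract}

\section{Introduction}

CoT supervision breaks a hard prediction into steps that each depend on a few earlier tokens. Hiding those steps saves tokens, but each remaining step then depends on more of the context. \citet[Theorem 1]{li2026} quantify this for a one-layer Transformer learning parity. They state that, for $n$ samples and with probability at least $1-p$,
\begin{equation}\label{eq:printed}
\frac{\partial\mathcal L}{\partial w_{j,m}}
=\sum_{r\ge1}\gamma_r\,C^{(r)}_{\mathrm{signal}}
\Big[-\Theta(m^{-r})\,\mathbb I^{(r)}_j+\Theta(m^{-r-1})\Big]+O\Big(\frac{\kappa}{m}\Big),
\qquad \kappa=O\Big(\sqrt{\tfrac{\log(m/p)}{n}}\Big).
\end{equation}
Here $\gamma_r$ comes from the activation, $C^{(r)}_{\mathrm{signal}}$ comes from the embeddings, and $\mathbb I^{(r)}_j$ marks the tokens in an interaction of order $r$.

Their argument multiplies out the gradient for a quartic activation, classifies index pairs and quadruples, and bounds the empirical correlation of each irrelevant tuple. It treats the sample-dependent prediction error as a constant, and it reaches general $r$ by extrapolating from $r=2$ and $r=4$.

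We avoid index tuples by taking a Fourier coefficient first and differentiating afterwards. \textbf{The coefficient of an $r$-set $T$ of tokens carries the factor $\prod_{i\in T}\sigma_i$ of attention weights. At uniform attention over $N$ tokens, its derivative in the $j$th logit is $N^{-r}\one_{j\in T}-rN^{-r-1}$, which gives the signal and the bias.} This leads to three contributions.

\medskip\noindent
$\bullet$ \textbf{One Identity for All Orders:} The proof consists of one lemma and Hoeffding's inequality. It uses no power series and no case analysis of the parity tree.

\smallskip\noindent
$\bullet$ \textbf{An Exact Decomposition:} Theorem~\ref{thm:main} replaces each $\Theta$ in \eqref{eq:printed} by an explicit count. It holds for every smooth activation, context length and parity size, with or without intermediate tokens.

\smallskip\noindent
$\bullet$ \textbf{The Scope of the Printed Form:} Without qualification, \eqref{eq:printed} is false. It can fail when the leading coefficient vanishes, and it omits a term caused by dependencies within the context. Corollary~\ref{cor:printed} recovers \eqref{eq:printed} with these two points accounted for.

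\section{Related Work}

The closest earlier analysis, apart from \citet{li2026}, is that of \citet{kim2025}. The model comes from their paper, as does the distinction between constant and mean-zero products of tokens, which we keep. They expand the gradient into contractions of order at most four, and \citet{huang2026} carry that method to several layers. \citet{tsilivis2026} prove that a model with linear attention can internalize a parity chain. Our tools come from elsewhere. \citet{barak2022} read the population gradient of a ReLU neuron on parity as Fourier coefficients of majority. Writing Fourier coefficients as averaged discrete derivatives is standard \citep{odonnell2014}; \citet[Lemma 2.3]{wengiel2026} applies it to the hyperbolic tangent of a sum of signs. The one-variable identity we start from is the zero-bias transformation of a random sign \citep{goldstein1997}. Our step is to differentiate the resulting formula through the softmax and to use it pointwise, so that it also applies to dependent tokens.

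\section{Preliminaries and Setup}

We recall the task and model of \citet{li2026} and write the model as a function of one scalar.

\textit{Notation.} Fix a position $m\ge2$. Put $N=m-1$, $[N]=\{1,\dots,N\}$ and $x_T=\prod_{i\in T}x_i$. For a smooth function $F$ on $[-1,1]$, let $\norm F$ be its supremum norm and let
\[
K_r(F)=2\norm{F^{(r+1)}}+\tfrac12\norm{F^{(r+2)}}.
\]

\subsection{The Parity Problem}

The input is uniform on $\{\pm1\}^d$, and the task is to compute the product of $k$ hidden coordinates. At position $m$ the model sees tokens $x_1,\dots,x_N$ and predicts $y=x_m$. Theorem~\ref{thm:main} assumes only that each of these is a product of input bits. Any product of them is then identically $1$ or has mean zero.

In a \emph{chain context}, the first $d$ tokens are the inputs. Each later token, including $y$, is the product of at least two earlier ones, called its children. No token has two parents, and inputs outside the hidden support have none. This covers direct prediction, explicit CoT, and CoT with tree levels removed. The tokens of a chain context are distinct nonconstant parities. Latent vector tokens, which Li et al.\ discuss separately, are not part of their theorem or of ours.

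\subsection{Transformer Model and Optimization Objective}

Token $j$ is embedded as $x_j\bm v$, where $\bm v\in[-1,1]^{d_{\mathrm{model}}}$. It receives attention $\sigma_j=e^{w_{j,m}}/\sum_{i\le N}e^{w_{i,m}}$, so the attention output is $s\bm v$ with $s=\sum_j\sigma_jx_j$. A smooth activation $\phi$ acts entrywise, and the classes $\pm1$ have output vectors $\pm\bm u$. The two logits are therefore $\pm f(s)$, where $f(t)=\bm u^\top\phi(t\bm v)$. Note that
\begin{equation}\label{eq:coef}
f^{(r)}(0)=(r-1)!\,\gamma_rC^{(r)},\qquad
\gamma_r=\frac{\phi^{(r)}(0)}{(r-1)!},\qquad C^{(r)}=\sum_a u_av_a^r .
\end{equation}
The cross-entropy of one sample is
\begin{equation}\label{eq:loss}
\ell=g(s)-yf(s),\qquad g=\log(2\cosh f),
\end{equation}
and $\mathcal L$ is its average over $n$ independent samples. Losses at other positions do not involve $w_{j,m}$. As in the original analysis, $\bm u$ and $\bm v$ are fixed, and all derivatives are taken at uniform attention, $\sigma_j=1/N$.

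\section{Theoretical Results}

We state the exact decomposition, deduce the printed form, and then show where the printed form fails.

\subsection{Order-$r$ Interaction and Signal Decomposition}

\begin{defn}[Aligned Sets, Interactions and Relations]
A set $T\subseteq[N]$ is \emph{aligned} if $x_T\equiv y$. An \emph{Order-$r$ Interaction} is an aligned $r$-set with no aligned proper subset. A \emph{relation} is a nonempty $T\subseteq[N]$ with $x_T\equiv1$. Let $a_r$ count the aligned $r$-sets, and let $a_{r,j}$ count those containing $j$.
\end{defn}

For parities, these interactions are those of Definition 1 in \citet{li2026}. In \eqref{eq:printed}, $\mathbb I^{(r)}_j$ indicates that $j$ lies in one of order $r$. The signal $C^{(r)}_{\mathrm{signal}}$ is $C^{(r)}$ if one of order $r$ exists, and zero otherwise. Each $\Theta$ is a positive factor of the stated size, uniformly in $j$.

\begin{thm}[Exact Gradient Signal Decomposition]\label{thm:main}
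Let $\phi$ be smooth, $p\in(0,1)$ and $\kappa=\sqrt{2\log(2N/p)/n}$. With probability at least $1-p$, for all $j\in[N]$,
\begin{equation}\label{eq:main}
\frac{\partial\mathcal L}{\partial w_{j,m}}
=\sum_{r=1}^{N}\big(\gamma_rC^{(r)}+\varepsilon_r\big)
\Bigg[\underbrace{-\frac{(r-1)!\,a_{r,j}}{N^{r}}}_{\text{signal}}
+\underbrace{\frac{r!\,a_r}{N^{r+1}}}_{\text{bias}}\Bigg]
+D_j+\eta_j,
\qquad |\eta_j|\le\frac{4\norm{f'}\,\kappa}{N}.
\end{equation}
The drift $D_j$ does not depend on the label and equals
\[
D_j=\sum_{T\text{ relation}}\mu_{|T|}\Big(\one_{j\in T}-\frac{|T|}{N}\Big).
\]
The numbers $\varepsilon_r$ and $\mu_r$ depend only on $f$, $r$ and $N$. They satisfy $|\varepsilon_r|\le K_r(f)/N$ and $|N^r\mu_r-g^{(r)}(0)|\le K_r(g)/N$.
\end{thm}

\begin{cor}[Asymptotic Form]\label{cor:printed}
Consider chain contexts with $k$ fixed and $m\to\infty$. Let $q$ be the lowest order of an interaction, and suppose that $\gamma_qC^{(q)}\ne0$.
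\begin{enumerate}
\item[(a)] Expansion \eqref{eq:printed} holds for $\partial\mathcal L/\partial w_{j,m}-D_j$.
\item[(b)] If every relation has more than $q$ elements, then $D_j=O(m^{-q-1})$. If in addition $g^{(q+1)}(0)=0$, or if there are no relations, then \eqref{eq:printed} holds for $\partial\mathcal L/\partial w_{j,m}$ itself.
\end{enumerate}
\end{cor}

Both results are proved in Appendix~\ref{app:proof}. Appendix~\ref{app:long} shows that the constants in the corollary can be taken independent of $k$, when $q$ is fixed and the expansion is carried to any fixed order $R>q$. Three observations connect these results to the original analysis.

\medskip\noindent
\textbf{1. The Origin of the Drift.} Let $\hat p$ be the probability that the model assigns to the true label. Then $2(1-\hat p)y=y-\tanh f(s)$. Li et al.\ treat $1-\hat p$ as a constant. Up to a constant factor, this deletes $g$ from \eqref{eq:loss} and $D_j$ from \eqref{eq:main}. Part (a) is thus the expansion of the quantity they compute, and part (b) controls what they leave out.

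\medskip\noindent
\textbf{2. Direct Prediction.} If the context consists of the inputs alone, there are no relations, and the hidden support $S$ is the only aligned set. Hence
\[
\frac{\partial\mathcal L}{\partial w_{j,m}}
=-\frac{(k-1)!\,(\gamma_kC^{(k)}+\varepsilon_k)}{N^k}\Big(\one_{j\in S}-\frac kN\Big)+\eta_j .
\]
For fixed $k$ with $\gamma_kC^{(k)}\neq0$ and large $m$, a constant times $m^{2(k-1)}\log(m/p)$ samples therefore suffice to separate $S$ from the other tokens.

\medskip\noindent
\textbf{3. Explicit and Compressed Chains.} List a complete binary tree level by level and remove its lowest $h\ge0$ internal levels. A label on the lowest remaining internal level has $q=2^{h+1}$, and each relation contains a node of that level with its $q$ inputs. A higher label has $q=2$, and relations have at least three elements because the tokens are distinct and nonconstant. So the first hypothesis of (b) always holds, and $q$ is even. If $\phi$ is even, as is the quartic of Li et al., then $g$ is even and $g^{(q+1)}(0)=0$. In that case \eqref{eq:printed} holds as printed whenever $\gamma_qC^{(q)}\ne0$.

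\subsection{Why the Two Provisos Are Needed}

Both examples use $d_{\mathrm{model}}=1$ and $u=v=1$, so that $f=\phi$. We let $n\to\infty$ to remove the noise.

\medskip\noindent
\textbf{A Vanishing Leading Coefficient.} Take $\phi(t)=2t^4-1$ and predict $y=x_1x_2$ from the inputs alone. By \eqref{eq:lambda} and \eqref{eq:mean} below, the gradient at $j=1$ is
\[
-(24N-64)N^{-4}(1-2/N)\sim-24\,m^{-3}.
\]
Since only $\gamma_4$ is nonzero, \eqref{eq:printed} would make it $O(m^{-4})$.

\medskip\noindent
\textbf{A Drift That Reverses the Bias.} Take $\phi(t)=-1+t^2+t^4+\beta(t^3-t^5)$ with $0\le\beta\le1$. Use the explicit chain $x_{d+1}=x_1x_2$, $y=x_{d+2}=x_3x_4$. The aligned sets are $\{3,4\}$ and $\{1,2,3,4,d+1\}$, and the only relation is $\{1,2,d+1\}$. We have $\gamma_1=0$, $\gamma_2=2$ and $g'''(0)=-6\beta\tanh1$. By Theorem~\ref{thm:main}, the gradient at $j=1$ is
\[
(4-6\beta\tanh 1)\,N^{-3}+O(N^{-4}).
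\]
The coefficient vanishes at $\beta=2/(3\tanh 1)<1$ and is negative at $\beta=1$. Expansion \eqref{eq:printed} would make it positive for every $\beta$.

\section{Discussion and Conclusion}

An order-$r$ signal has size $m^{-r}$ because it passes through $r$ attention weights. The bias is there because the derivatives with respect to the softmax logits sum to zero. Neither fact depends on the shape of the chain, which enters only through its aligned sets and relations. Like the original theorem, ours describes the gradient at initialization and bounds the noise from above. It does not by itself give a lower bound on sample size or training time.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Write $\partial_j$ for the derivative in $w_{j,m}$ at uniform attention. Then $\partial_j\sigma_i=(\one_{i=j}-1/N)/N$, and so $\partial_js=(x_j-s)/N$.

\subsection{Fourier Expansion of the Attention Gradient}

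\begin{lemma}\label{lem:key}
For every smooth $F$ on $[-1,1]$ there are numbers $\lambda_r(F)$ with $|N^r\lambda_r(F)-F^{(r)}(0)|\le K_r(F)/N$ such that, for all $j\in[N]$ and at every point $x\in\{\pm1\}^N$,
\begin{equation}\label{eq:key}
\partial_jF(s)=\sum_{T\subseteq[N]}\lambda_{|T|}(F)\Big(\one_{j\in T}-\frac{|T|}{N}\Big)x_T .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be uniform on $\{\pm1\}^N$. Every function $H$ on the cube satisfies $H(x)=\sum_T\E[X_TH(X)]\,x_T$, so we fix an $r$-set $T$ and compute its coefficient.

Let $\xi_1,\dots,\xi_N$ be independent, uniform on $[-1,1]$ for $i\in T$ and uniform on $\{\pm1\}$ otherwise. For $i\in T$ and any smooth $\psi$,
\[
\E[X_i\psi(X_i)]=\tfrac12\big(\psi(1)-\psi(-1)\big)=\E\,\psi'(\xi_i).
\]
Applying this in each coordinate of $T$ gives, for all attention weights $\sigma$,
\[
\E\big[X_TF(\sigma\cdot X)\big]=\Big(\prod_{i\in T}\sigma_i\Big)\,\E F^{(r)}(\sigma\cdot\xi).
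\]
Now apply $\partial_j$ and put $\bar\xi=\frac1N\sum_i\xi_i$. The coefficient of $x_T$ in $\partial_jF(s)$ is
\[
c_j=N^{-r}\Big(\one_{j\in T}-\frac rN\Big)\E F^{(r)}(\bar\xi)
+N^{-r-1}\,\E\big[F^{(r+1)}(\bar\xi)(\xi_j-\bar\xi)\big].
\]
The $c_j$ sum to zero. By symmetry they are constant on $T$ and constant off $T$. For $0<r<N$ it follows that $c_j=\lambda_r(F)(\one_{j\in T}-r/N)$, where $\lambda_r(F)=c_i-c_l$ for any $i\in T$ and $l\notin T$. Explicitly,
\begin{equation}\label{eq:lambda}
N^r\lambda_r(F)=\E F^{(r)}(\bar\xi)+\tfrac1N\,\E\big[F^{(r+1)}(\bar\xi)(\xi_i-\xi_l)\big],
\end{equation}
which depends on $T$ only through $r$. Since $\E\bar\xi=0$ and $\E\bar\xi^2\le1/N$, Taylor's theorem puts the first term within $\norm{F^{(r+2)}}/(2N)$ of $F^{(r)}(0)$. The second has absolute value at most $2\norm{F^{(r+1)}}/N$. For $r\in\{0,N\}$, both $c_j$ and $\one_{j\in T}-r/N$ vanish, and we set $\lambda_r(F)=N^{-r}F^{(r)}(0)$.
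\end{proof}

\subsection{Signal, Bias and Noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:loss}, $\partial_j\ell=\partial_jg(s)-y\,\partial_jf(s)$. Identity \eqref{eq:key} holds at every point of the cube, so we may average it over the actual tokens, however they depend on each other. The mean of $yx_T$ is $1$ if $T$ is aligned and $0$ otherwise. For nonempty $T$, the mean of $x_T$ is $1$ if $T$ is a relation and $0$ otherwise. The empty set contributes nothing to \eqref{eq:key}. Therefore
\begin{equation}\label{eq:mean}
\E\,\partial_j\ell
=\sum_{T\text{ aligned}}\lambda_{|T|}(f)\Big(\frac{|T|}{N}-\one_{j\in T}\Big)
+\sum_{T\text{ relation}}\lambda_{|T|}(g)\Big(\one_{j\in T}-\frac{|T|}{N}\Big).
\end{equation}
The second sum is $D_j$, with $\mu_r=\lambda_r(g)$. By \eqref{eq:coef} and the lemma,
\[
\lambda_r(f)=(r-1)!\,N^{-r}\big(\gamma_rC^{(r)}+\varepsilon_r\big),\qquad|\varepsilon_r|\le K_r(f)/N .
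\]
Grouping the first sum by $|T|$ gives the sum in \eqref{eq:main}.

It remains to bound $\eta_j=\partial_j\mathcal L-\E\,\partial_j\ell$. The gradient of one sample is $(\tanh f(s)-y)f'(s)(x_j-s)/N$, which lies in $[-B,B]$ for $B=4\norm{f'}/N$. Hoeffding's inequality gives $\Pr(|\eta_j|>B\kappa)\le2e^{-n\kappa^2/2}=p/N$. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{The Asymptotic Form}\label{app:asym}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
An input outside the hidden support occurs in no other token. So aligned sets and relations use only the fewer than $2k$ remaining tokens, and \eqref{eq:mean} has $O(1)$ terms.

If $\gamma_rC^{(r)}\ne0$, then $\lambda_r(f)=\gamma_rC^{(r)}\,\Theta(m^{-r})$, and the Order-$r$ Interactions sum to the $r$th term of \eqref{eq:printed}. Every other aligned $r$-set contributes $O(m^{-q-2})$. Indeed, either it is the disjoint union of an interaction and a relation, so that $r\ge q+3$, or $\gamma_rC^{(r)}=0$, so that $r>q$ and $\lambda_r(f)=O(m^{-r-1})$. The order-$q$ bias $\gamma_qC^{(q)}\,\Theta(m^{-q-1})$ absorbs any error of size $O(m^{-q-2})$. This proves (a).

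A relation of size $r$ contributes $O(m^{-r})$ to $D_j$, and $O(m^{-r-1})$ if $g^{(r)}(0)=0$. Part (b) follows by the same absorption.
\end{proof}

\section{Constants Independent of the Parity Size}\label{app:long}

Theorem~\ref{thm:main} already holds for every $k$. Here we show that Corollary~\ref{cor:printed} also holds when $k$ grows with $m$, provided $q$ is fixed and the sum in \eqref{eq:printed} runs to a fixed order $R>q$. The argument is the familiar count by connected components from cluster expansions. Fix $M\ge\max(R,2q+2)$. All constants depend only on $f$ and $M$.

\medskip\noindent
\textbf{Blocks.} Call the non-input positions in $[m]$ \emph{gates}. For a gate $\alpha$ with children $\ch(\alpha)$, put $B_\alpha=\{\alpha\}\cup\ch(\alpha)$. For a set $U$ of gates, let $B_U$ be the symmetric difference of the $B_\alpha$ over $\alpha\in U$, so that $x_{B_U}\equiv1$. Conversely, every $A\subseteq[m]$ with $x_A\equiv1$ is some $B_U$. To see this, repeatedly replace $A$ by $A\triangle B_\alpha$, where $\alpha$ is the last gate in $A$. What remains is a set of inputs with constant product, so it is empty.

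An index can lie in $B_\alpha$ only if $\alpha$ is that index or its parent. Hence $B_U$ is the disjoint union of the sets $B_V$, where $V$ runs over the connected components of $U$ in the forest. Call these sets \emph{blocks}. For connected $V$,
\[
|B_V|=2+\sum_{\alpha\in V}\big(|\ch(\alpha)|-1\big)\ge3 .
\]
A block of size at most $M+1$ thus comes from a connected set of at most $M$ gates, each with at most $M$ children. So every index lies in $O(1)$ such blocks, and there are $O(N)$ in all.

\medskip\noindent
\textbf{Truncation.} Color the first child of each gate red and all other indices blue. A relation $B_U$ contains all children of the earliest gate in $U$, so it has both colors. The context tokens of either color are therefore independent uniform signs. A sum of at most $N$ such signs has $M$th absolute moment $O(N^{M/2})$ by Khintchine's inequality, and hence $\E|s|^M=O(N^{-M/2})$.

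Replace $f$ and $g$ by their Taylor polynomials of degree $M$ at zero. This changes $f'(s)$ and $g'(s)$ by $O(|s|^M)$, so it changes $\E[y\,\partial_jf(s)]$ and $D_j=\E\,\partial_jg(s)$ by $O(N^{-1-M/2})=O(N^{-q-2})$. For these polynomials, Lemma~\ref{lem:key} gives $\lambda_r=0$ when $r>M$, and the same leading terms as before when $r\le M$. We may therefore restrict \eqref{eq:mean} to $|T|\le M$.

\medskip\noindent
\textbf{Aligned Sets.} If $T$ is aligned, then $T\cup\{m\}$ consists of one block containing $m$ and $c\ge0$ other blocks, and $|T|\ge q+3c$. For each $c\ge1$ there are $O(N^c)$ such sets, and together they contribute $O(N^{-q-2c})=O(N^{-q-2})$. The $O(1)$ sets with $c=0$ include all the interactions of order at most $M$. Those of size above $R$ contribute $O(N^{-q-2})$, and Appendix~\ref{app:asym} applies to the rest. This proves (a).

\medskip\noindent
\textbf{Relations.} Under the hypothesis of (b), a relation made of $c\ge1$ blocks has at least $c(q+1)$ elements. There are $O(N^c)$ such relations, and $O(N^{c-1})$ of them contain $j$. Their factors $\one_{j\in T}-|T|/N$ thus have total absolute value $O(N^{c-1})$, so they contribute $O(N^{-cq-1})$ to $D_j$. For $c\ge2$ this is $O(N^{-q-2})$. For $c=1$ it is $O(N^{-q-1})$, and it improves to $O(N^{-q-2})$ when $g^{(q+1)}(0)=0$. This proves (b). \qed

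\end{document}
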